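\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{\textit{Remark}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\CvM}{\mathrm{CvM}}

\begin{document}

\begin{center}
{\large\bf UNIFORM POWER OF HALF-SPACE DEPTH-BASED TESTS:\\[2pt]
DIMENSION-FREE STABILITY AND SHARP EXPONENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
This article studies how far a multivariate distribution must be from the null hypothesis for the depth-based Kolmogorov--Smirnov and Cram\'er--von Mises tests to detect it. Existing guarantees measure this separation through the depth functions themselves. We prove an inverse inequality: if an arbitrary distribution and a normal distribution differ by $\rho$ on some half-space, then their depth functions are at uniform distance at least $c\rho^{3}/\log(20/\rho)$, where $c$ does not depend on the dimension. Similar inequalities hold for other null distributions, including heavy-tailed ones. Under a normal null, it follows that the Kolmogorov--Smirnov test is uniformly consistent against all alternatives at half-space distance $(d/n)^{1/6}$, up to a logarithmic factor. The exponent $1/6$ is shown to be optimal for this test in dimensions two and three. We also prove that the detection boundary of the Cram\'er--von Mises test in the depth distance is $n^{-1/(d+2)}$ in every fixed dimension.
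\end{quotation}

\section{Introduction}

When a goodness-of-fit test does not reject a multivariate model, one would like to conclude that the model gives approximately correct probabilities. Consistency against each fixed alternative does not justify this conclusion. It requires a power bound that is uniform over all distributions at a given distance from the model. This article obtains such bounds for tests built on the half-space depth of Tukey (1975).

To fix notation, let $X_1,\dots,X_n$ be independent observations from an unknown distribution $F$ on $\R^d$, and consider $H_0:F=F_0$. In the two-sample problem we also observe an independent sample $Y_1,\dots,Y_m$ from $G$, and consider $H_0:F=G$. Let $D_F$ denote the half-space depth of $F$, let $\mathcal H$ be the class of closed half-spaces, and put
\[
\Delta(F,G)=\sup_{x\in\R^d}|D_F(x)-D_G(x)|,\qquad
\rho(F,G)=\sup_{H\in\mathcal H}|F(H)-G(H)|.
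\]
For $d=1$, $\rho$ is the Kolmogorov distance, and Ermakov (2020a,b) describes the sets of alternatives over which the classical Kolmogorov--Smirnov (KS) and Cram\'er--von Mises (CvM) tests are uniformly consistent. For $d>1$, $\rho$ is the half-space metric used by Beran and Millar (1986). Gerber et al.\ (2023) compare it with total variation.

Guha Niyogi and Dhar (2023) introduced KS and CvM tests in which the depth replaces the distribution function. Their Theorems 5 and 6 assert, for fixed $d$ and under four regularity conditions, that the power tends to one uniformly when $\sqrt n\,\Delta(F,F_0)\to\infty$. Their Theorem 7 is the two-sample counterpart. However, $\Delta$ can vanish on distinct distributions (Nagy, 2021). It is known that $\Delta(F,F_0)=0$ forces $F=F_0$ when the depth contours are smooth (Kong and Zuo, 2010) and, more generally, when $F_0$ has all its floating bodies (Nagy et al., 2019). See Laketa and Nagy (2022) for a summary, and Guha Niyogi and Dhar (2026) for a revised treatment of the tests that relies on such characterizations. These results are qualitative. We know of no earlier bound for $\rho$ in terms of $\Delta$ that covers arbitrary alternatives, even for the bivariate normal null.

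Our contributions are the following. First, we prove such a bound, with constants free of the dimension and with no assumption on $F$ (Theorem \ref{t:stab}). Second, we obtain finite-sample power guarantees for the one-sample and two-sample KS tests. In the distance $\Delta$ they need no regularity condition, and in the metric $\rho$ they give the rate $(d/n)^{1/6}\log^{1/3}(n/d)$ under a normal null (Theorem \ref{t:power}). Third, we show that the exponent $1/6$ cannot be improved for $d=2,3$ (Theorem \ref{t:sharp}). Fourth, we find the exact rate for the CvM test in the distance $\Delta$, which differs from the rate asserted earlier (Theorem \ref{t:cvm}).

Section \ref{s:prelim} collects the known facts that we use, and Section \ref{s:tests} describes the tests. The results are stated in Section \ref{s:main}, and Section \ref{s:concl} lists what remains open. Proofs of the theorems are in the supplementary Section \ref{s:proofs}.

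\section{Some preliminaries}\label{s:prelim}

The letters $u$ and $v$ always denote unit vectors, and $H(u,t)=\{y:u^\tp y\ge t\}$. The half-space depth is
\[
D_F(x)=\inf_u F(H(u,u^\tp x))=\inf\{F(H):x\in H\in\mathcal H\}.
\]
The sets $\{D_F\ge p\}$ are convex, and $\Delta\le\rho$ (Donoho and Gasko, 1992). Both $\Delta$ and $\rho$ are invariant under invertible affine maps. We write $\widehat F_n$ for the empirical distribution, $\phi_d$ for the density of $N(0,I_d)$, and $\phi=\phi_1$.

The first fact combines the Vapnik--Chervonenkis bound with the bounded difference inequality.

\begin{proposition}[Devroye and Lugosi, 2001, Chapters 2--4]\label{p:vc}
There is an absolute constant $C_0$ such that, for every $F$ and $\beta\in(0,1)$,
\[
\PP\{\rho(\widehat F_n,F)>e_n(\beta)\}\le\beta,\qquad
e_n(\beta)=C_0\sqrt{\{d+\log(1/\beta)\}/n}.
\]
\end{proposition}

\begin{proposition}[van der Vaart and Wellner, 1996, Section 2.8.3]\label{p:donsker}
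Let $d$ be fixed, let $F_n\to F_0$ in total variation, and let the $n$th sample come from $F_n$. Then $B_n=\sqrt n(\widehat F_n-F_n)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight $F_0$-Brownian bridge $B$. It is asymptotically equicontinuous for the totally bounded semimetric $F_0(H\triangle H')$.
\end{proposition}

We also need the standard stationary and non-stationary phase estimates.

\begin{proposition}[Stein, 1993, Chapter VIII, Sections 2 and 3]\label{p:osc}
Let $A$ be smooth and supported in a compact set $\Omega\subset\R^k$. Let $\Psi$ be real and smooth near $\Omega$, and let $\tau\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If the Hessian of $\Psi$ is nonsingular on $\Omega$, then
$|\int e^{i\{\tau\Psi(a)+\zeta^\tp a\}}A(a)\,da|\le C\tau^{-k/2}\|A\|_{C^{N_0}}$
for all $\zeta$, where $C$ and $N_0$ depend only on $\Psi$ and $\Omega$.
\item If $\|\nabla\Psi\|\ge1/2$ on $\Omega$, then $|\int e^{i\tau\Psi}A|\le C_N\tau^{-N}\|A\|_{C^N}$ for every $N$. Here $C_N$ depends only on $N$, $\Omega$ and a bound for $\|\nabla\Psi\|_{C^N}$.
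\end{enumerate}
\end{proposition}

\section{Depth discrepancy and the associated tests}\label{s:tests}

The statistics of Guha Niyogi and Dhar (2023) that we study are
\[
T^{\KS}_n=\sqrt n\,\Delta(\widehat F_n,F_0),\quad
T^{\CvM}_n=n\int(D_{\widehat F_n}-D_{F_0})^2dF_0,\quad
T^{\KS}_{n,m}=\sqrt{n+m}\,\Delta(\widehat F_n,\widehat G_m).
\]
Fix $\alpha\in(0,1)$. Each one-sample test rejects when its statistic exceeds its $(1-\alpha)$-quantile under $F_0$. The two-sample test uses the $(1-\alpha)$-quantile obtained by drawing both samples with replacement from the pooled data. These are their calibrations, with exact depths and without Monte Carlo error.

\begin{problem}
How large must $\rho(F,F_0)$, or $\rho(F,G)$, be to guarantee that the KS test has high power?
\end{problem}

\begin{problem}
How large must $\Delta(F,F_0)$ be to guarantee that the CvM test has high power?
\end{problem}

\section{Main results}\label{s:main}

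\subsection{Stability and uniform consistency}

The following conditions concern only the null distribution. By invariance, it suffices that they hold after an affine change of coordinates.

\begin{enumerate}[label=(A\arabic*)]
\item For every $u$, the function $t\mapsto F_0(H(u,t))$ is 1-Lipschitz and equals $1/2$ at $t=0$.
\item There is $\kappa\in(0,1]$ such that, whenever $p=F_0(H(u,t))\in(0,1/2)$, some point $x$ with $u^\tp x=t$ satisfies
\[
F_0(H(v,v^\tp x))\ge p+\kappa\min(p,\tfrac12-p)\,\|v-u\|^2\quad\text{for all }v.
\]
\end{enumerate}
The tails of $F_0$ enter through $q(\epsilon)=\inf\{t:\sup_uF_0(H(u,t))<\epsilon\}$.

\begin{remark}\label{r:ex}
Let $F_0$ be spherical, with univariate marginal density $s$ and marginal tail $S(t)=\int_t^\infty s$. Suppose that $s$ is nonincreasing on $[0,\infty)$ and scaled so that $s(0)=1$. Then (A1) holds. Taking $x=tu$ gives $S(t\,u^\tp v)-S(t)\ge ts(t)\|u-v\|^2/2$, so (A2) holds whenever
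\begin{equation}\label{e:haz}
ts(t)\ge2\kappa\min\{S(t),\tfrac12-S(t)\}\qquad(t>0).
\end{equation}
If $s$ is log-concave, then $s/S$ is nondecreasing, so $s\ge2S$. Since $t\ge\frac12-S(t)$, inequality \eqref{e:haz} holds with $\kappa=1/4$, and $q(\epsilon)\le\log(1/\epsilon)$. This covers every elliptical distribution with a log-concave density. For the normal distribution, $q(\epsilon)^2\le\pi^{-1}\log(1/\epsilon)$.

For the multivariate $t_\nu$ distribution, the ratio $ts/\min(S,\frac12-S)$ is continuous and positive, with limits $1$ at zero and $\nu$ at infinity. So \eqref{e:haz} holds with $\kappa$ depending only on $\nu$, and $q(\epsilon)\le C_\nu\epsilon^{-1/\nu}$. This includes the Cauchy distribution.
\end{remark}

Our main result is a converse to $\Delta\le\rho$.

\begin{theorem}\label{t:stab}
Let $d\ge1$, and let $F_0$ satisfy (A1)--(A2). For every distribution $F\neq F_0$ on $\R^d$, with $\rho=\rho(F,F_0)$,
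\[
\Delta(F,F_0)\ge10^{-9}\,\frac{\kappa\rho^3}{q(\rho/20)^2}.
\]
In particular, $\Delta(F,F_0)\ge10^{-10}\rho^3/\log(20/\rho)$ for every nondegenerate normal $F_0$, and $\Delta(F,F_0)\ge c_\nu\rho^{3+2/\nu}$ for every multivariate $t_\nu$ null, with $c_\nu>0$ depending only on $\nu$.
\end{theorem}

The next theorem turns this inequality into a power guarantee.

\begin{theorem}\label{t:power}
Let $\beta\in(0,1)$ and $R_n=C\sqrt{\{d+\log(1/(\alpha\beta))\}/n}$, where $C$ is a sufficiently large absolute constant.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary $F_0$ and $F$ with $\Delta(F,F_0)\ge R_n$, the test based on $T_n^{\KS}$ has power at least $1-\beta$.
\item If $F_0$ satisfies (A1)--(A2), the same holds for every $F$ such that $\rho=\rho(F,F_0)$ satisfies $\kappa\rho^3/q(\rho/20)^2\ge10^9R_n$. In particular, if $F_0$ is normal and $d=d_n=o(n)$, the power tends to one uniformly over $\{F:\rho(F,F_0)\ge\epsilon_n\}$ whenever
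\[
\frac{\epsilon_n}{(d/n)^{1/6}\log^{1/3}(n/d)}\to\infty .
\]
\item Parts (a) and (b) hold for the test based on $T^{\KS}_{n,m}$, with $G$ in place of $F_0$ and $\min(n,m)$ in place of $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is a short consequence of Proposition \ref{p:vc}. It removes the regularity conditions, the fixed dimension and the balance of the sample sizes from the KS statements of Guha Niyogi and Dhar (2023). The substance is in part (b).
\end{remark}

\begin{remark}
No test can dispense with $d=o(n)$, by a standard rank-one argument (cf.\ Cai and Ma, 2013). Let $F_0=N(0,I_d)$ and $F_v=N(0,I_d+bvv^\tp)$, where $v$ is uniform on $\{\pm d^{-1/2}\}^d$ and $b^2=\min(1/2,cd/n)$, with $c<1/2$. Comparing depths at $v$ shows that $\Delta(F_v,F_0)$ is at least a constant times $b$. With $v'$ an independent copy of $v$, the second moment of the mixture likelihood ratio is
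\[
\E\{1-b^2(v^\tp v')^2\}^{-n/2}\le\E\,e^{nb^2(v^\tp v')^2}\le(1-2c)^{-1/2}.
\]
For small $c$, every level $\alpha$ test therefore has average power at most slightly above $\alpha$. Hence, under a normal null, the KS test is uniformly consistent over $\{\rho\ge\epsilon\}$ for every fixed $\epsilon>0$ if and only if $d=o(n)$.
\end{remark}

Some symmetry assumption is unavoidable in Theorem \ref{t:stab}.

\begin{proposition}\label{p:asym}
Let $F_0$ have a continuous positive density on $\R^d$, $d\ge2$, and let $\sup_xD_{F_0}(x)<1/2$. Then there are no constants $c,N>0$ such that $\Delta(F,F_0)\ge c\,\rho(F,F_0)^N$ for all $F$.
\end{proposition}

\subsection{Power under shrinking alternatives}

In this subsection $d$ is fixed and $F_0=N(0,I_d)$. We first show that the cubic loss in Theorem \ref{t:stab} does occur.

\begin{theorem}\label{t:sharp}
\begin{enumerate}[label=(\alph*)]
\item Let $d\in\{2,3\}$ and $\eta>0$. There are distributions $F_n$ with smooth densities $f_n$ such that $f_n/\phi_d\to1$ uniformly,
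\[
\rho(F_n,F_0)\ge n^{-1/6-\eta}\ \text{ for large }n,\qquad\sqrt n\,\Delta(F_n,F_0)\to0,
\]
and the powers of both one-sample tests against $F_n$ tend to $\alpha$. In particular, the exponent $3$ in Theorem \ref{t:stab} cannot be lowered.
\item Let $d\ge2$ and $\epsilon_n=o(n^{-5/18})$. There are $F_n$ with $\rho(F_n,F_0)\ge\epsilon_n$ for large $n$ against which both powers tend to $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Proposition \ref{p:vc}, the test based on $\rho(\widehat F_n,F_0)$ detects all alternatives with $\sqrt n\,\rho\to\infty$. Passing from half-space probabilities to depth thus changes the separation exponent from $1/2$ to exactly $1/6$ when $d=2,3$.
\end{remark}

We now turn to the CvM test.

\begin{theorem}\label{t:cvm}
Let $d\ge1$. There is $c_d>0$ such that every distribution $F$ satisfies
\begin{equation}\label{e:cvm}
\int(D_F-D_{F_0})^2dF_0\ge c_d\,\Delta(F,F_0)^{d+2}.
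\end{equation}
If $n^{1/(d+2)}\delta_n\to\infty$, the power of the CvM test tends to one uniformly over $\{F:\Delta(F,F_0)\ge\delta_n\}$. If $n^{1/(d+2)}\delta_n\to0$, there are $F_n$ with $\Delta(F_n,F_0)\ge\delta_n$ for large $n$ against which its power tends to $\alpha$.
\end{theorem}

\begin{remark}
Theorem 6 of Guha Niyogi and Dhar (2023) has $n^{1/2}$ in place of $n^{1/(d+2)}$. Its conclusion therefore fails for the normal null, which violates their assumption of unique minimal half-spaces only at its center. Theorems \ref{t:stab} and \ref{t:cvm} together show that the CvM test is uniformly consistent over $\{\rho\ge\epsilon_n\}$ when $\epsilon_n\,n^{1/(3d+6)}(\log n)^{-1/3}\to\infty$.
\end{remark}

\section{Conclusion}\label{s:concl}

Closeness of depth functions implies closeness of all half-space probabilities, uniformly in the dimension, when one of the two distributions is log-concave elliptical or multivariate $t$. This gives power guarantees against unrestricted alternatives. Under a normal null, the KS exponent is sharp for $d=2,3$, and the CvM rate in $\Delta$ is sharp for every $d$.

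Several questions remain. For fixed $d\ge4$, we show only that the KS exponent lies between $1/6$ and $5/18$. We do not know whether the logarithm, or the full factor $d^{1/6}$, is needed in Theorem \ref{t:power}. We have not studied the two-sample CvM test or the level of the pooled bootstrap. The deterministic two-sample threshold in the proof of Theorem \ref{t:power} does have level at most $\alpha$, with the same power guarantee.

\section*{References}
\begin{description}[font=\normalfont,itemsep=0pt]\small
\item Beran, R. and Millar, P. W. (1986). Confidence sets for a multivariate distribution. {\it Ann. Statist.} 14, 431--443.
\item Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. {\it Bernoulli} 19, 2359--2388.
\item Devroye, L. and Lugosi, G. (2001). {\it Combinatorial Methods in Density Estimation}. Springer.
\item Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. {\it Ann. Statist.} 20, 1803--1827.
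\item Ermakov, M. (2020a,b). On uniform consistency of nonparametric tests I, II. arXiv:2003.05619 and arXiv:2004.07039.
\item Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.
\item Guha Niyogi, P. and Dhar, S. S. (2023, 2026). Inspecting discrepancy between multivariate distributions using half-space depth-based information criteria. arXiv:2301.01345 and arXiv:2612.02978. Theorem numbers refer to the former.
\item Kong, L. and Zuo, Y. (2010). Smooth depth contours characterize the underlying distribution. {\it J. Multivariate Anal.} 101, 2222--2226.
\item Laketa, P. and Nagy, S. (2022). Partial reconstruction of measures from halfspace depth. arXiv:2208.03959.
\item Maurey, B. (1974). Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. {\it Ast\'erisque} 11.
\item Nagy, S. (2021). Halfspace depth does not characterize probability distributions. {\it Statist. Papers} 62, 1135--1139.
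\item Nagy, S., Sch\"utt, C. and Werner, E. M. (2019). Halfspace depth and floating body. {\it Stat. Surv.} 13, 52--118.
\item Natterer, F. (1986). {\it The Mathematics of Computerized Tomography}. Teubner and Wiley.
\item Nikishin, E. M. (1970). Resonance theorems and superlinear operators. {\it Russian Math. Surveys} 25(6), 125--187.
\item Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$. {\it SIAM J. Math. Anal.} 24, 1215--1225.
\item Stein, E. M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. {\it Theory Probab. Appl.} 20, 847--856.
\item Tukey, J. W. (1975). Mathematics and the picturing of data. {\it Proc. Internat. Congress of Mathematicians (Vancouver, 1974)}, Vol. 2, 523--531.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
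\end{description}

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Technical details}\label{s:proofs}

A depth bound controls the tail of $F$ from above only along a net of directions. The first lemma extends this control to all directions without a factor depending on $d$. Its proof adapts the change-of-density idea of Nikishin (1970) and Maurey (1974).

\begin{lemma}\label{l:net}
Let $Y$ be a random vector in $\R^d$. Suppose that for every $u$ there is $v$ with $\|u-v\|\le\theta$ and $\PP(v^\tp Y\ge1)\le\epsilon$. Then $\PP(u^\tp Y\ge2)\le7\epsilon+2016\,\theta^2$ for every $u$.
\end{lemma}

\begin{proof}
Replacing $Y$ by $Y\mathbf 1\{\|Y\|\le M\}$ preserves the hypothesis. Letting $M\to\infty$ at the end, we may assume that $Y$ is bounded. Let $\Sigma$ maximize $\E\log(144+Y^\tp\Sigma Y)$ over positive semidefinite matrices of trace one, and put $W=(Y^\tp\Sigma Y)^{1/2}$. The derivative along $(1-t)\Sigma+tuu^\tp$ at $t=0+$ is nonpositive, which gives
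\begin{equation}\label{e:dens}
\E\frac{(z^\tp Y)^2}{144+W^2}\le\|z\|^2\,\E\frac{W^2}{144+W^2}\le\|z\|^2\qquad(z\in\R^d).
\end{equation}

Let $Z\sim N(0,\Sigma)$ be independent of $Y$, and let $E=\{W\ge12,\ Z^\tp Y\ge W/2,\ \|Z\|\le3\}$. Given $Y$, the variable $Z^\tp Y$ is $N(0,W^2)$, and $\E\|Z\|^2=1$. Hence
\[
\PP(E)\ge(0.3-1/9)\,\PP(W\ge12)\ge\PP(W\ge12)/6.
\]
Now condition on $Z$, with $0<\|Z\|\le3$. Take the vector $v$ associated with $Z/\|Z\|$, and put $z=Z-\|Z\|v$, so that $\|z\|\le3\theta$. On $E$, either $v^\tp Y\ge1$ or $z^\tp Y\ge W/2-3\ge W/4$. In the second case $(z^\tp Y)^2/(144+W^2)\ge1/32$. By \eqref{e:dens} and Markov's inequality, $\PP(E)\le\epsilon+288\theta^2$. Thus $\PP(W\ge12)\le6\epsilon+1728\theta^2$.

Finally, fix $u$ and its associated $v$. If $u^\tp Y\ge2$, $v^\tp Y<1$ and $W<12$, then $\{(u-v)^\tp Y\}^2/(144+W^2)\ge1/288$. By \eqref{e:dens}, this has probability at most $288\theta^2$. Adding the probabilities of $v^\tp Y\ge1$ and $W\ge12$ completes the proof.
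\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stab}]
Put $\epsilon=\rho/20$, $q=q(\epsilon)$, $\theta=\epsilon/(200q)$ and $\delta=\kappa\epsilon\theta^2/2$. By (A1), $q\ge1/2-\epsilon\ge1/4$, so $\theta\le\epsilon/50$ and $2\delta\le\epsilon$. Since $\delta=\kappa\rho^3/(6.4\cdot10^8q^2)$, it suffices to derive a contradiction from $\Delta(F,F_0)<\delta$.

{\it Step 1: a one-sided bound.} The point $x$ in (A2) has $D_{F_0}(x)=p$. So every $H\in\mathcal H$ with $F_0(H)=p\in(0,1/2)$ satisfies $F(H)\ge D_F(x)>p-\delta$. This is the observation behind the characterization by floating bodies in Nagy et al.\ (2019). Approximating from inside and using (A1), we get $F(U)\ge\min\{F_0(U),1/2\}-\delta$ for every open half-space $U$. Applying this to the interior and to the complement of $H$ gives
\begin{equation}\label{e:one}
\min\{F_0(H),\tfrac12\}-\delta\le F(H)\le\max\{F_0(H),\tfrac12\}+\delta\qquad(H\in\mathcal H).
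\end{equation}

{\it Step 2: an upper bound in a nearby direction.} Let $p=F_0(H(u,t))\in[\epsilon,\frac12-\epsilon]$, and take $x$ from (A2). Since $D_{F_0}(x)\ge\epsilon$, we have $\|x\|\le q$. Since $D_F(x)<p+\delta$, there is $v$ with $F(H(v,v^\tp x))<p+\delta$. As $p+2\delta\le1/2$, \eqref{e:one} gives $F_0(H(v,v^\tp x))<p+2\delta$. Then (A2) gives $\kappa\epsilon\|v-u\|^2\le2\delta$. In summary,
\begin{equation}\label{e:tilt}
u^\tp x=t,\qquad\|x\|\le q,\qquad\|v-u\|\le\theta,\qquad F(H(v,v^\tp x))<p+\delta.
\end{equation}

{\it Step 3: tails.} With $p=\epsilon$, \eqref{e:tilt} shows that every $u$ is within $\theta$ of some $v$ with $F(H(v,q))\le2\epsilon$. Lemma \ref{l:net}, applied to $X_1/q$, yields
\begin{equation}\label{e:tail}
\sup_uF(H(u,2q))\le14\epsilon+2016\theta^2\le15\epsilon.
\end{equation}

{\it Step 4: all half-spaces.} Let $H=H(u,t')$ with $F_0(H)\le\frac12-2\epsilon$. Choose $t$ with $F_0(H(u,t))=F_0(H)+\epsilon$. By (A1), $t'-t\ge\epsilon$. Take $x$ and $v$ as in \eqref{e:tilt}. If $y\in H$ and $v^\tp y<v^\tp x$, then
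\[
(u-v)^\tp y>t'-v^\tp x\ge\epsilon-\theta q\ge2\theta q .
\]
Such points exist only if $u\ne v$, and they lie in $H((u-v)/\|u-v\|,2q)$. By \eqref{e:tilt} and \eqref{e:tail},
\[
F(H)\le F_0(H)+\epsilon+\delta+15\epsilon\le F_0(H)+17\epsilon .
\]
If $F_0(H)>\frac12-2\epsilon$, the same bound follows from \eqref{e:one}. Hyperplanes are $F_0$-null by (A1), so the bound for the closure of $H^c$ gives $F(H)\ge F_0(H)-17\epsilon$. Hence $20\epsilon=\rho\le17\epsilon$, a contradiction. The special cases follow from Remark \ref{r:ex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:power}]
By Proposition \ref{p:vc} and $\Delta\le\rho$, the critical value for $\Delta(\widehat F_n,F_0)$ is at most $e_n(\alpha)$. Under $F$, we have $\Delta(\widehat F_n,F_0)\ge\Delta(F,F_0)-e_n(\beta)$ with probability at least $1-\beta$. This proves (a). Part (b) follows from Theorem \ref{t:stab}. For its last assertion, note that $\rho^3/\log(20/\rho)$ is increasing and that $\log(20/\epsilon_n)\le\log(n/d)$ for large $n$.

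For (c), let $N=\min(n,m)$. Two samples from a common distribution are within $\Delta$-distance $2e_N(\alpha/2)$ with probability at least $1-\alpha$. So this deterministic threshold has level at most $\alpha$. Applied to the pooled empirical distribution, the same fact shows that it bounds the bootstrap critical value. Finally, $\Delta(\widehat F_n,\widehat G_m)\ge\Delta(F,G)-2e_N(\beta/2)$ with probability at least $1-\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:asym}]
We use an oscillation in an unobserved direction, as in limited data tomography (Quinto, 1993). Let $D^*=\sup D_{F_0}$, let $\mathbf e_1$ be the first coordinate vector, and translate so that $F_0(H(\mathbf e_1,0))=1/2$. For small $r>0$, every member of
\[
\mathcal H_r=\{H(u,t):\min\nolimits_\pm\|u\pm\mathbf e_1\|\le r,\ |t|\le r\}
\]
has $F_0$-mass at least $D^*+r$. Take a smooth $\chi\ge0$ supported in $\{\|x\|<r\}$ with $\chi(0)>0$. For small $h$, adding $h^2\partial_1\{\chi(x)\cos(x_1/h)\}$ to the density of $F_0$ gives a distribution $F$, and
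\[
(F-F_0)(H(u,t))=-h^2u_1\int_{\{u^\tp x=t\}}\chi(x)\cos(x_1/h).
\]
This is $O(h^2)$ uniformly, and of exact order $h^2$ at $H(\mathbf e_1,0)$. Outside $\mathcal H_r$, either the hyperplane misses the support of $\chi$, or the gradient of $x_1$ along it is bounded away from zero. Integration by parts then gives $O(h^N)$ for every $N$, uniformly. Members of $\mathcal H_r$ have mass above $D^*+r/2$ under both distributions, so they affect neither depth for small $h$. Thus $\Delta(F,F_0)=O(h^N)$ for every $N$, whereas $\rho(F,F_0)$ has order $h^2$.
\end{proof}

From now on $d$ is fixed, $F_0=N(0,I_d)$, and $S$ is the standard normal tail function, so $D_{F_0}(x)=S(\|x\|)$. For a distribution $F$, write $g(u,t)=(F-F_0)(H(u,t))$. For $x=ru$ with $r\ge0$, and for every $v$,
\begin{equation}\label{e:sand}
\inf_{\|u'\|=1}g(u',r)\le D_F(x)-D_{F_0}(x)\le g(v,v^\tp x)+r\|u-v\|^2 .
\end{equation}
The first inequality holds because $H(u',u'^\tp x)\supset H(u',r)$, and the second because $S$ is 1-Lipschitz. For $x\neq0$ we put $H_x=H(u,r)$.

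\begin{lemma}\label{l:size}
Let $F_n\to F_0$ in total variation. If $\sqrt n\,\Delta(F_n,F_0)\to0$, the power of the KS test against $F_n$ tends to $\alpha$. If $n\int(D_{F_n}-D_{F_0})^2dF_0\to0$, so does the power of the CvM test.
\end{lemma}

\begin{proof}
Let $B_n$ be as in Proposition \ref{p:donsker}, and put $Z_n=\sqrt n(D_{\widehat F_n}-D_{F_n})$. Then $\|Z_n\|_\infty\le\|B_n\|_\infty$. Fix $x\ne0$. Among half-spaces with $x$ on their boundary, choose $H_n$ and $\widehat H_n$ minimizing $F_n$ and $\widehat F_n$ up to $1/n$. Then
\[
B_n(\widehat H_n)-n^{-1/2}\le Z_n(x)\le B_n(H_n)+n^{-1/2}.
\]
The continuous function $v\mapsto S(v^\tp x)$ has the unique minimizer $x/\|x\|$. Both $F_n$ and $\widehat F_n$ approach $F_0$ in $\rho$, so both normal vectors tend to $x/\|x\|$ in probability. Equicontinuity gives $Z_n(x)=B_n(H_x)+o_P(1)$.

By bounded convergence on the events $\{\|B_n\|_\infty\le M\}$, this approximation also holds in $L^2(F_0)$. Every closed half-space is either some $H_x$ or the complement of an increasing union of such sets, so $\|B_n\|_\infty=\sup_x|B_n(H_x)|$. By equicontinuity this supremum is approximated by maxima over finite sets, whence $\|Z_n\|_\infty=\|B_n\|_\infty+o_P(1)$.

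Under the respective hypotheses, $T^{\KS}_n$ therefore converges in law to $\|B\|_\infty$, and $T^{\CvM}_n$ to $\int B(H_x)^2dF_0(x)$. The same holds for $F_n\equiv F_0$. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function (Tsirelson, 1975). So the distribution functions converge uniformly, and the rejection probabilities tend to $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}(a)]
We move mass outward from a thin central slab, which increases the mass of half-spaces missing the origin. We then add oscillations that cancel this increase on a finely spaced family of hyperplanes. The depth, being an infimum, uses those hyperplanes and hardly changes.

We may assume $\eta<1/10$. Let $k=d-1\in\{1,2\}$, and let $h>0$ be small. The symbol $\lesssim$ hides constants independent of $h$, of the index $j$ below, and of the variables. A quantity is {\it negligible} if it is uniformly $O(h^N)$ for every $N$. For a function $W$ on $\R^k\times\R$, put
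\[
\mathcal RW(a,b)=\int_{\R^k}W(y,b+a^\tp y)\,dy .
\]

{\it Step 1: the basic perturbation.} Let $\psi\ne0$ be a real even Schwartz function with Fourier transform supported in $[-\frac12,\frac12]$, and put $w(z)=z\psi(z)^2$. Then $w(z)=\int\omega(\xi)e^{i\xi z}d\xi$, where $\omega$ is smooth, odd and supported in $[-1,1]$. In particular $|\omega(\xi)|\lesssim|\xi|$. With $W_*(y,z)=\phi_k(y)w(z)$ and $Z\sim N(0,1)$,
\[
\Gamma_*(a,b):=\mathcal RW_*(a,b)=\E\,w(b+\|a\|Z)=\int\omega(\xi)e^{i\xi b-\xi^2\|a\|^2/2}d\xi .
\]
This function is odd in $b$. It is nonnegative for $b\ge0$, because $w$ is odd, $w\ge0$ on $[0,\infty)$, and a normal density centered at $b\geq 0$ is at least as large at $z\ge0$ as at $-z$. The Fourier integral gives $|\Gamma_*(a,b)|\lesssim\|a\|^{-2}$. Put $K=h^{-\eta}$. The expectation formula shows that $\Gamma_*$ is negligible on $\{|b|\ge K(1+\|a\|)\}$.

{\it Step 2: the oscillations.} Let $\sigma_j=4^j$ and $\lambda_j=2^jK$ for $0\le j\le J$, where $J$ is the largest integer with $\sigma_J\le h^{2\eta-1}$. Let $\chi$ be a smooth, radially nonincreasing cutoff, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put $p_0=\chi$ and $p_j(a)=\chi(a/\sigma_j)-\chi(a/\sigma_{j-1})$. Then $p_j\ge0$ and $\sum_jp_j(a)=\chi(a/\sigma_J)$. Define
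\[
\Theta(a)=La_1+\{1-\chi(2a)\}\|a\|^{1-\eta},
\]
with the constant $L$ so large that $\partial_1\Theta\ge1$. The gradient of $\Theta$ is bounded, and we put $M=4\sup\|\nabla\Theta\|$. Our target is
\begin{equation}\label{e:Gamma}
\Gamma(a,b)=\Gamma_*(a,b)\Big[1-\sum_{j=0}^Jp_j(a)\cos\{\lambda_j(b+\Theta(a))\}\Big].
\end{equation}
The bracket lies in $[0,2]$. Following the Fourier slice formula (Natterer, 1986), set
\begin{align*}
I_j(\zeta,\xi)&=(2\pi)^{-k}\int p_j(a)\,e^{-\xi^2\|a\|^2/2}\,e^{i\{\lambda_j\Theta(a)-\zeta^\tp a\}}da,\\
W_j(y,z)&=\int_{-1}^1(\lambda_j+\xi)^k\omega(\xi)\,I_j((\lambda_j+\xi)y,\xi)\,e^{i(\lambda_j+\xi)z}d\xi .
\end{align*}
Substituting $\zeta=(\lambda_j+\xi)y$ and using Fourier inversion gives $\mathcal RW_j=p_j\Gamma_*e^{i\lambda_j(b+\Theta)}$. Hence $\Gamma=\mathcal R(W_*-\operatorname{Re}\sum_jW_j)$.

{\it Step 3: estimates for $W_j$.} For $j\ge1$, substitute $a=\sigma_ja'$ in $I_j$. The amplitude is supported in $\{1/4\le\|a'\|\le2\}$, and each of its derivatives is $O(e^{-\sigma_j^2\xi^2/64})$. The phase is $\lambda_j\sigma_j^{1-\eta}\|a'\|^{1-\eta}$ plus a linear function. The Hessian of $\|a'\|^{1-\eta}$ is nonsingular, with radial eigenvalue $-\eta(1-\eta)\|a'\|^{-1-\eta}$ and, for $k=2$, tangential eigenvalue $(1-\eta)\|a'\|^{-1-\eta}$. Proposition \ref{p:osc}(a) gives
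\[
|I_j(\zeta,\xi)|\lesssim\sigma_j^k(\lambda_j\sigma_j^{1-\eta})^{-k/2}e^{-\sigma_j^2\xi^2/64}.
\]
Since $\int|\xi|e^{-\sigma_j^2\xi^2/64}d\xi\lesssim\sigma_j^{-2}$ and $\lambda_j=K\sigma_j^{1/2}$, we obtain
\begin{equation}\label{e:W}
|W_j|+|\partial_zW_j|\lesssim K^{1+k/2}\,\sigma_j^{3(k-2)/4+\eta k/2}\le h^{-3\eta}.
\end{equation}
This is where $d\le3$ is needed. For $j=0$, the trivial estimate gives $|W_0|+|\partial_zW_0|\lesssim K^{k+1}\le h^{-3\eta}$.

If $\|y\|\ge M$, then $\zeta=(\lambda_j+\xi)y$ satisfies $\|\zeta\|\ge\lambda_j\|y\|/2\ge2\lambda_j\sup\|\nabla\Theta\|$. In the variable $a'$, the phase is then $\sigma_j\|\zeta\|$ times a function with uniformly bounded derivatives and gradient of length at least $1/2$. For $N>k$, Proposition \ref{p:osc}(b) gives $|W_j(y,z)|\lesssim\lambda_j^k(\lambda_j\|y\|)^{-N}$. As $\lambda_j\ge h^{-\eta}$, the integral $\int_{\|y\|\ge M}\sup_z|W_j|\,dy$ is negligible.

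If $\|y\|\le2M$, the $N$th derivative in $\xi$ of $(\lambda_j+\xi)^k\omega(\xi)I_j((\lambda_j+\xi)y,\xi)$ is $O(\lambda_j^k\sigma_j^{k+N})$. For $|z|\ge1/h$, integration by parts in $\xi$ gives $|W_j(y,z)|\lesssim(\lambda_j\sigma_j)^k(\sigma_jh)^N$. This is negligible because $\sigma_jh\le h^{2\eta}$.

{\it Step 4: the distribution.} Put
\[
V(y,z)=\chi(hz)\Big\{W_*(y,z)-\chi(y/M)\operatorname{Re}\sum_{j=0}^JW_j(y,z)\Big\}.
\]
Since $J\lesssim\log(1/h)$ and $w$ is a Schwartz function, Step 3 shows that $\mathcal RV-\Gamma$ is negligible. By \eqref{e:W}, $|\partial_zV|\lesssim h^{-4\eta}\phi_k(y)\mathbf 1\{|hz|\le2\}$. Therefore
\[
f(y,s)=\phi_d(y,s)-h^{5\eta}(\partial_zV)(y,s/h)
\]
is a smooth probability density for small $h$, and $f/\phi_d=1+O(h^\eta)$. Let $F$ be its distribution.

Integration in $s$ gives $(F-F_0)\{s\ge h(b+a^\tp y)\}=h^{1+5\eta}\mathcal RV(a,b)$. Recall that $\Gamma\ge0$ for $b\ge0$ and $\Gamma\le0$ for $b\le0$. So if $H$ has boundary $\{s=h(b+a^\tp y)\}$ and its interior misses the origin, then
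\begin{equation}\label{e:disc}
(F-F_0)(H)=h^{1+5\eta}|\Gamma(a,b)|+\text{a negligible term}.
\end{equation}
If the boundary of $H$ is parallel to the $s$-axis, then $(F-F_0)(H)=0$. Since $\Gamma(0,b)=w(b)(1-\cos Kb)$, we obtain $\rho(F,F_0)\gtrsim h^{1+5\eta}$.

{\it Step 5: the depth.} By \eqref{e:sand} and \eqref{e:disc}, the negative part of $D_F-D_{F_0}$ is negligible. We claim that $D_F(x)-D_{F_0}(x)\lesssim h^3$. If $x=0$ or $\partial H_x$ is parallel to the $s$-axis, a half-space parallel to that axis proves the claim. Otherwise, let $(a,b)$ be the parameters of $\partial H_x$. If $\|a\|\ge\sigma_J/2$, then $(F-F_0)(H_x)\lesssim h^{1+5\eta}\sigma_J^{-2}\lesssim h^3$. If $|b|\ge K(1+\|a\|)$, then $(F-F_0)(H_x)$ is negligible. In both cases \eqref{e:sand} proves the claim.

In the remaining case, $\|x\|\le h|b|\le hK(1+\|a\|)\lesssim h^\eta$, so $\|x\|\le1/2$. The hyperplanes with parameters $(a+\tau\mathbf e_1,\,b-\tau x_1)$, $0\le\tau\le1$, all pass through $x$. On the segment $a+[0,1]\mathbf e_1$ we have $\sum_jp_j=1$. Let $j_0$ be the least index for which $p_{j_0}$ does not vanish identically on this segment. Then $1+\|a\|\le4\sigma_{j_0}$.

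The function $\tau\mapsto b-\tau x_1+\Theta(a+\tau\mathbf e_1)$ has derivative at least $1/2$. It therefore takes a value in $(2\pi/\lambda_{j_0})\mathbb Z$ for some $0\le\tau\le4\pi/\lambda_{j_0}\le1$. For $j\ge j_0$, the frequency $\lambda_j$ is an integer multiple of $\lambda_{j_0}$. So the bracket in \eqref{e:Gamma} vanishes at this $\tau$, and $F-F_0$ is negligible on both sides of the corresponding hyperplane. Its unit normal is within $h\tau$ of that of $H_x$. By \eqref{e:sand}, up to a negligible term,
\[
D_F(x)-D_{F_0}(x)\le\|x\|(h\tau)^2\lesssim hK\sigma_{j_0}\cdot\frac{h^2}{K^2\sigma_{j_0}}\le h^3 .
\]

We have shown that $\Delta(F,F_0)\lesssim h^3$ and $\rho(F,F_0)\gtrsim h^{1+5\eta}$. As $\eta$ is arbitrary, no exponent below $3$ is possible in Theorem \ref{t:stab}. Taking $h=n^{-1/6}/\log n$ and applying Lemma \ref{l:size} gives the other assertions.
\end{proof}

The remaining examples come from a simpler family. For an integer $\ell\ge1$ and $0<h\le1/2$, let $F_{\ell,h}$ have density
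\[
\phi_d(x)+\gamma\,\phi^{(\ell)}(x_1/h)\,\phi_{d-1}(x_2,\dots,x_d).
\]
Here $\gamma\ne0$ is a constant small enough that this is positive for all such $h$, which is possible because $|\phi^{(\ell)}(z)|\lesssim e^{-z^2/4}$. The total variation distance to $F_0$ is $O(h)$. The perturbation equals $\gamma h^{\ell+1}\partial_1^\ell$ applied to the density of $N(0,\operatorname{diag}(h^2,1,\dots,1))$. Projecting on $u$, with $\sigma_u^2=1-u_1^2+h^2u_1^2\ge h^2$, we find
\begin{equation}\label{e:herm}
g(u,t)=-\gamma h^{\ell+1}u_1^\ell\sigma_u^{-\ell}\phi^{(\ell-1)}(t/\sigma_u),\qquad
|g(u,t)|\lesssim\frac{h^{\ell+1}}{\max(\sigma_u,|t|)^{\ell}} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:sharp}(b)]
Take $F=F_{2,h}$ with $\gamma>0$. Then $\rho(F,F_0)\ge g(\mathbf e_1,h)\gtrsim h$. Also $g(u,t)\ge0$ for $t\ge0$, so $D_F\ge D_{F_0}$ by \eqref{e:sand}. Let $x=ru$. If $r\ge h^{3/5}$, take $v=u$. Otherwise, since $d\ge2$, we can take $v$ with $\|v-u\|\lesssim h^{3/5}$ and $\sigma_v\ge h^{3/5}$. In both cases \eqref{e:sand} and \eqref{e:herm} give $D_F(x)-D_{F_0}(x)\lesssim h^{9/5}$. Let $h$ be a large constant multiple of $\epsilon_n$. Then $\sqrt n\,h^{9/5}\to0$, and Lemma \ref{l:size} applies.
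\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cvm}]
Let $b=\Delta(F,F_0)/10$, which we may assume positive, and write $r(p)=S^{-1}(p)$. Since $\phi/S$ is increasing,
\begin{equation}\label{e:ratio}
\phi(r(p'))/\phi(r(p))\ge p'/p\qquad(0<p'\le p\le1/2).
\end{equation}
For $b\le p\le\frac12-b$, the shell $A_p=\{p\le D_{F_0}\le p+b\}$ has width at least $b/\phi(r(p+b))$. By \eqref{e:ratio}, $\phi_d\gtrsim\phi(r(p+b))$ on $A_p$. So a ball inside $A_p$ whose radius is at least $1/61$ of the width has $F_0$-mass $\gtrsim b^d\phi(r(p+b))^{1-d}\ge b^d$. To prove \eqref{e:cvm}, it suffices to find such a ball on which $|D_F-D_{F_0}|\ge b$.

{\it Case 1: $D_F(x)<D_{F_0}(x)-2b$ for some $x$.} Put $p=D_{F_0}(x)-b>b$. There is $v$ with $F(H(v,v^\tp x))<p-b$, so $D_F<p-b$ on $H(v,\|x\|)$. The ball whose diameter is the segment from $r(p+b)v$ to $r(p)v$ lies in this half-space and in $A_p$, as required.

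{\it Case 2: $D_F\ge D_{F_0}-2b$ everywhere.} Every open half-space with the origin on its boundary then has $F$-mass at least $\frac12-2b$. Taking complements gives $D_F\le\frac12+2b$. Choose $x$ with $D_F(x)>p+9b$, where $p=D_{F_0}(x)$. Then $p<\frac12-7b$, and we may put $r_j=r(p+jb)$ for $0\le j\le6$.

The convex set $\{D_F\ge p+4b\}$ contains $x$ and the ball of radius $r_6$ about the origin. With $t=(r_2+r_3)/2$, it therefore contains the ball centered at $tx/\|x\|$ of radius
\[
r_6(1-t/r_0)\ge r_6(1-r_2/r_1)\ge(r_6/r_1)(r_2-r_3).
\]
The last step uses $r_1-r_2\ge r_2-r_3$, which holds because $\phi$ decreases. Inequality \eqref{e:haz} is scale invariant, and with $\kappa=1/4$ it gives $b\le2r_6\phi(r_6)$. Together with \eqref{e:ratio}, this yields
\[
r_1-r_6\le5b/\phi(r_1)\le30b/\phi(r_6)\le60r_6 .
\]
The concentric ball of radius $(r_2-r_3)/61$ thus lies in both $A_{p+2b}$ and $\{D_F\ge p+4b\}$. This proves \eqref{e:cvm}.

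The critical value of the CvM test is at most $ne_n(\alpha)^2$, which does not depend on $n$. By \eqref{e:cvm},
\[
(T_n^{\CvM})^{1/2}\ge\{c_d\,n\,\Delta(F,F_0)^{d+2}\}^{1/2}-\sqrt n\,\rho(\widehat F_n,F).
\]
The last term is bounded in probability uniformly in $F$, by Proposition \ref{p:vc}. This proves uniform consistency.

For the converse, take $F=F_{d,h}$. Fix $t_0>0$ with $\phi^{(d-1)}(t_0)\ne0$, and choose the sign of $\gamma$ so that $g(\mathbf e_1,ht_0)=-\gamma h\phi^{(d-1)}(t_0)<0$. By \eqref{e:sand}, $\Delta(F,F_0)\gtrsim h$. By \eqref{e:sand} and \eqref{e:herm},
\[
\int(D_F-D_{F_0})^2dF_0\lesssim\int_{\R^d}\frac{h^{2d+2}}{\max(h,\|x\|)^{2d}}\,dx\lesssim h^{d+2}.
\]
Let $h$ be a large constant multiple of $\delta_n$. Then $nh^{d+2}\to0$, and Lemma \ref{l:size} completes the proof.
\end{proof}

\end{document}
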